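# Information-Theoretic Bounds for Additive Steganography in Gaussian Covers with a Learned Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**—In additive steganography, a coded message chosen independently of the cover is added to a cover that the receiver never sees. For a real-valued Gaussian cover with $n$ elements and a KL divergence budget $\delta$, the maximum payload is about $\sqrt{n\delta}$ nats. This value does not involve the cover covariance, yet the code that attains it is built from that covariance. This paper determines the payload when the covariance must be learned.

The cover has zero mean and consists of known, mutually independent cliques. The sender and receiver share an unlimited key and $k$ training covers, and their code must be reliable and secure for every covariance within the cliques. Upper and lower bounds are proved for all $n$, $k$ and clique sizes. They agree to first order when the payload grows and the decoding error vanishes slowly enough. For cliques of size $b$, the payload has order $\sqrt n\min(1,k/b)$ if the training covers are secret, and $\sqrt n\min(1,k/b)^{3/2}$ if the warden sees them, whenever these quantities are large. Thus, for a single clique, a growing payload is possible exactly when $k\gg n^{1/2}$ and $k\gg n^{2/3}$, respectively. For secret training covers, the limiting constant is obtained explicitly at every ratio $b/k$.

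## I. Introduction

Steganography hides a message in a cover object so that a warden cannot tell that the object has been altered. Its fundamental limits depend on the cover distribution and on what each party knows about it.

El-Arsh, Abdelaziz, Elliethy, Aly and Gulliver [1] modeled a multimedia cover as a Gaussian vector whose elements are correlated within cliques. They maximized the mutual information between an additive coded message and the stego object, subject to a Kullback–Leibler (KL) divergence of at most $\delta$. For real-valued covers, their solution is a WrightOmega expression equal to $\sqrt{n\delta}+O(1)$, a form of the Square Root Law (SRL). It is attained when the codebook covariance is a multiple of the cover covariance $\Sigma$.

The value of this solution is free of $\Sigma$, but the code uses all of $\Sigma$. A covariance is normally estimated from examples, and there may be far fewer examples than cover elements. How much of the payload survives if the sender and receiver have only $k$ training covers, while the warden knows $\Sigma$?

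This paper answers the question for real-valued, zero-mean Gaussian covers with known independent cliques and an unlimited key, in the worst case over the covariance within the cliques. The factor $\sqrt n$ in the SRL is replaced by a number $\Phi$, the value of an explicit quadratic program (Theorem 1). In this model, the following consequences hold.

- With independent elements of unknown variances, $k$ secret training covers give the fraction $(k+1)/(k+3)$ of the first-order payload in [1].
- With an unstructured covariance and $\sqrt n\ll k\ll n$ secret training covers, the first-order payload is $k\sqrt{\delta/n}$, although the sample covariance is singular.
- If instead the warden sees the training covers and $n^{2/3}\ll k\ll n$, it is $\sqrt{\delta k^3/5}\,/n$.

Section II reviews earlier work, and Section III states the problem. Section IV describes the channel created by the training covers. Section V gives the main theorem and its converse, and Section VI proves achievability. Sections VII and VIII evaluate the bound. Section IX discusses its scope, and Section X concludes.

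## II. Related Work

The SRL for white Gaussian noise was proved in [2], and its constant was found in [3]; see also [4]. Bouette, Luzzi and Wang showed that the constant is the same for every invertible covariance [5], and later treated non-Gaussian memoryless noise [6]. The dependence on a fixed decoding error probability was studied in [7]. In these works, as in [1], the code is designed for a known noise distribution. The recent result [8] allows side information at the warden, but its achievability excludes non-negligible variance uncertainty.

Imperfect knowledge has mainly been studied on the side of the warden, who may have to learn the cover source [9] or face an uninformed jammer [10]. Here the ignorance is on the side of the legitimate parties. Universal stegosystems such as [11] need no knowledge of the source parameters, but their changes depend on the cover realization, so they lie outside the additive model of [1].

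Several tools used below are classical. James and Stein [12] used the triangular group for minimax covariance estimation. The quadratic form $Q_{\rm pub}$ of Section V appears in the corresponding problem with quadratic loss [13]. The density in Lemma 1 is the triangular-invariant predictive density; see [14]. Lemma 4 adapts the Hunt–Stein argument [15] to codes. The loss caused by an estimated covariance in a linear detector was found in [16], for at least as many samples as dimensions. The contribution here is the joint optimization of encoder and decoder under a detectability constraint, for any number of samples.

## III. System Model and Problem Statement

The cover is $\mathbf c\sim\mathcal N(0,\Sigma)$ in $\mathbb R^n$. Its elements are partitioned into known cliques of sizes $b_1,\dots,b_N$. The matrix $\Sigma$ belongs to the set $\mathcal S$ of all positive definite matrices that are block diagonal for this partition. The case $N=1$ is an unstructured covariance.

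The sender and receiver share a key $K$ of unlimited length and an $n\times k$ matrix $X$, $k\ge1$, whose columns are independent $\mathcal N(0,\Sigma)$ training covers. The message $w$ is uniform on $\{1,\dots,M\}$, and $w,K,X,\mathbf c$ are independent. The stego object is
$$\mathbf s=\mathbf c+\mathbf m,\qquad \mathbf m=f(w,K,X).$$
The receiver estimates $w$ from $(\mathbf s,K,X)$. The encoder, decoder and key distribution do not depend on $\Sigma$.

### A. Problem Statement

Two security constraints are considered:
$$\text{secret training covers:}\quad \mathcal D(P_{\mathbf s}\,\|\,P_{\mathbf c})\le\delta, \tag{1}$$
$$\text{public training covers:}\quad \mathcal D(P_{X,\mathbf s}\,\|\,P_{X,\mathbf c})\le\delta. \tag{2}$$
Both protect against a warden who knows $\Sigma$ and the code, but not the key.

A code is *admissible* if, for every $\Sigma\in\mathcal S$, it satisfies the chosen constraint and has average decoding error probability at most $\varepsilon$. The problem is to find the maximum payload
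$$R=\max\{\ln M:\text{ an admissible code with $M$ messages exists}\}.$$

Below, $C$ denotes an absolute constant and $C_\delta$ a constant depending only on $\delta$. Their values may change from line to line. The symbol $\preceq$ is the positive semidefinite order.

## IV. Stochastic Model of the Training Covers

Consider one clique of size $b$, and set
$$r=\min(k,b),\quad q=k-r,\quad \nu_i=k-i+1,\quad d_i=\nu_i+b-i\qquad(1\le i\le r).$$
Write $\Sigma=LL^{\top}$, where $L$ is lower triangular with positive diagonal. Then $\mathbf c=Lg$ and $X=LZ$, where $g$ and $Z$ have independent standard Gaussian entries.

Gram–Schmidt orthogonalization of the first $r$ rows gives $Z=TO$. Here $O$ is $r\times k$ with orthonormal rows, and $T$ is $b\times r$ with positive diagonal and zeros above it. By the Bartlett decomposition [17], $O$ and the entries of $T$ are mutually independent, with
$$T_{ii}^2\sim\chi^2_{\nu_i},\qquad T_{ji}\sim\mathcal N(0,1)\quad(j>i).$$
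The $i$th column $T_i$ therefore satisfies $|T_i|^2\sim\chi^2_{d_i}$.

The same procedure applied to $X$ yields $F=LT$, so both legitimate parties can compute $F$. A *triangular code* sends $\mathbf m=Fu$, with $u\in\mathbb R^r$. Let a subscript $0$ denote the first $r$ rows. The receiver can form
$$y=F_0^{-1}\mathbf s_0=u+z,\qquad z=T_0^{-1}g_0, \tag{3}$$
while the stego object is equivalent, for the warden, to
$$L^{-1}\mathbf s=g+Tu. \tag{4}$$
Neither channel depends on $\Sigma$.

Put $S_j(y)=y_1^2+\dots+y_j^2$, $a_j=1$ for $j<r$, and $a_r=1+q/2$. Define
$$\Psi(y)=\sum_{j=1}^r a_j\ln(1+S_j(y)),$$
$$J_i=\frac1{k+1}\left[\nu_i(\nu_i+1)-\frac23\cdot\frac{\nu_i(\nu_i+1)(2\nu_i+7)+q(q+1)(q+2)}{(\nu_i+2)(\nu_i+3)}\right]. \tag{5}$$

**Lemma 1.** *The noise $z$ has density proportional to $e^{-\Psi}$, and the following hold.*

1. $\mathbb E\nabla^2\Psi(z)=\mathbb E\nabla\Psi(z)\nabla\Psi(z)^\top=\operatorname{diag}(J)$.
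2. *For every $u\in\mathbb R^r$, $\ \mathcal D(P_{u+z}\|P_z)\le\frac12\sum_iJ_iu_i^2$.*
3. $\frac{\nu_i(\nu_i+1)}{2(k+1)}\le J_i\le\frac{\nu_i(\nu_i+1)}{k+1}\le\nu_i$, *and* $|J_i-\nu_i^2/k|\le2$.
4. *With $B_j=1/(1+S_j(z))$, $\ \operatorname{Var}B_j\le1/k$, and $\mathbb E(z_i^2B_j^2)^2\le3/k^2$ for $i\le j$.*

The proof is in Appendix A. Part 2 holds for inputs of every size, so rare large inputs cannot improve on the Fisher information $J$.

For several cliques, $L$, $T$ and $F$ are block diagonal, the vectors are concatenated, and $\Psi$ is summed over the cliques.

## V. Main Results

### A. The Optimization Problem

For one clique, let $p\in[0,\infty)^r$ be a vector of input variances, and put $p_j=0$ for $j>r$. The matrix $\mathbb E[T\operatorname{diag}(p)T^\top]$ is diagonal, with entries
$$v_j(p)=(k-j+1)p_j+\sum_{i<j}p_i,\qquad 1\le j\le b.$$
The two cost functions are
$$Q_{\rm sec}(p)=\sum_{j=1}^b v_j(p)^2,$$
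$$Q_{\rm pub}(p)=\mathbb E\operatorname{tr}\big[(T\operatorname{diag}(p)T^\top)^2\big]=\sum_i d_i(d_i+2)p_i^2+2\sum_{i<j\le r}d_jp_ip_j .$$
The last equality holds because, for $i<j$, $\langle T_i,T_j\rangle$ is $\mathcal N(0,|T_j|^2)$ given $T_j$. Jensen's inequality gives $Q_{\rm sec}\le Q_{\rm pub}$.

With $Q$ denoting the cost for the chosen constraint, define
$$\kappa(k,b)=\max_{p\ge0,\ p\ne0}\frac{\langle J,p\rangle}{\sqrt{Q(p)}},\qquad \Phi=\Big(\sum_{\ell=1}^N\kappa(k,b_\ell)^2\Big)^{1/2}. \tag{6}$$

Let $p^*$ maximize $2\langle J,p\rangle-Q(p)$ over $p\ge0$. Set
$$G=\operatorname{diag}(v(p^*)),\quad \bar\kappa=r/\sqrt b\qquad\text{(secret)},$$
$$G=T\operatorname{diag}(p^*)T^\top,\quad \bar\kappa=r^{3/2}/b\qquad\text{(public)}.$$

**Lemma 2.** *In both cases, the following hold.*

1. $\langle J,p^*\rangle=Q(p^*)=\mathbb E\operatorname{tr}G^2=\kappa^2$, *and $v_j(p^*)\le1$ for all $j$.*
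2. $\mathbb E\,T^\top GT\succeq\operatorname{diag}(J)$ *and* $\mathbb E\,T^\top G^2T\preceq4\,\mathbb E\,T^\top GT$.
3. $\bar\kappa/11\le\kappa\le\bar\kappa$ *and* $\sum_i\nu_ip_i^*\le11\kappa^2$.

The proof is in Appendix B.

### B. Reduction to Triangular Codes

The next lemma expresses the limit imposed by a quadratic detector.

**Lemma 3.** *Let $g$ be standard Gaussian and independent of $(T,a)$, where $a$ is a random vector. Let $G\succeq0$ be any function of $T$ with $\mathbb E\operatorname{tr}G^2<\infty$. Suppose that $\mathcal D(P_{T,g+a}\|P_{T,g})\le\delta$, or that $G$ is constant and $\mathcal D(P_{g+a}\|P_g)\le\delta$. Then, for $t>0$,*
$$\mathbb E\,a^\top G(I+tG)^{-1}a\le\frac{2\delta}t+\frac t2\,\mathbb E\operatorname{tr}G^2. \tag{7}$$
*In particular, $\mathbb E|a|^2\le(4\delta+1)\sqrt n$ in dimension $n$.*

*Proof.* Let
$$h(T,s)=\tfrac t2s^\top G(I+tG)^{-1}s-\tfrac12\ln\det(I+tG).$$
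Then $\mathbb Ee^{h(T,g)}=1$, so the variational formula for KL divergence gives $\mathbb Eh(T,g+a)\le\delta$. Average over $g$, and apply $\ln(1+x)-x/(1+x)\le x^2/2$ to the eigenvalues of $tG$. This gives (7). The last claim follows with $G=I$ and $t=n^{-1/2}$. ∎

For a codebook $U=(u^1,\dots,u^M)$, let $e(U)$ be the minimum average error probability on the channel (3).

**Lemma 4.** *Suppose an admissible code with $M$ messages exists, and let $\varepsilon'>\varepsilon$. Then there is a random codebook $U$, independent of $(T,g,w)$, such that $\mathbb Ee(U)\le\varepsilon'$ and*
$$\mathcal D(P_{g+Tu^w}\|P_g)\le\delta\ \text{ (secret)},\qquad \mathcal D(P_{T,g+Tu^w}\|P_{T,g})\le\delta\ \text{ (public)}. \tag{8}$$

*Proof.* *Step 1: complete $T$ to a square matrix.* Let $\mathcal G$ be the group of block diagonal, lower triangular matrices with positive diagonal. In each clique with $b>k$, append to $T$ the columns $\binom{0}{\zeta I_{b-k}}$. Here $\ln\zeta$ is Cauchy with scale $\rho$, drawn independently for each clique. This gives $\tilde T\in\mathcal G$. Put $\tilde z=\tilde T^{-1}g$.

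In such a clique, the first $k$ coordinates of $\tilde z$ are $z$. Given $z$, the others are distributed as $\zeta^{-1}\sqrt{1+|z|^2}$ times an independent standard Gaussian vector. As $\rho\to\infty$, any fixed shift of $\ln\zeta$ changes its law by $o(1)$ in total variation. Hence the law of $\tilde z$ approaches one in which the extra coordinates are independent of $z$.

Let $\tilde e$ be the minimum error probability with additive noise $\tilde z$. We can thus fix $\rho$ so that
$$e(U)\le\tilde e(U)+\varepsilon'-\varepsilon \tag{9}$$
for every codebook whose extra coordinates vanish. If $\tilde\varphi$ is the density of $\tilde z$, then
$$\tilde e(U)=1-\frac1M\int\max_w\tilde\varphi(y-u^w)\,dy.$$
This is continuous in $U$, because translation is continuous in $L^1$.

*Step 2: randomize the covariance.* The Lie group $\mathcal G$ is solvable, hence amenable. By Reiter's condition [15], there are probability measures $\pi_j$ on $\mathcal G$ with the following property. If $L\sim\pi_j$ and $h\in\mathcal G$ is fixed, the total variation distance between the laws of $Lh$ and $L$ tends to zero as $j\to\infty$.

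Draw $L\sim\pi_j$ independently of $(Z,\zeta,g,K,w)$, run the given code with $\Sigma=LL^\top$, and put $H=L\tilde T$. By dominated convergence, the law of $(H,O,K,\tilde T,g,w)$ is within $o(1)$, in total variation, of a law under which these six objects are independent.

In each clique, $X$ equals $H$ times $O$ padded with zero rows. Therefore the codebook $U_j$ with words
$$u^w=H^{-1}f(w,K,X)$$
is a function of $(H,O,K)$. Also $\mathbf s=H(u^w+\tilde z)$. Under the independent law, no decoder that knows $(H,O,K)$ has conditional error below $\tilde e(U_j)$. It follows that
$$\mathbb E\tilde e(U_j)\le\varepsilon+o(1).$$

Furthermore, $L^{-1}\mathbf s=g+\tilde Tu^w$, and for fixed $L$ the matrix $T$ is a function of $X$. Data processing and convexity of KL divergence give (8), with $\tilde Tu^w$ in place of $Tu^w$. Lemma 3 then gives
$$\mathbb E|\tilde Tu^w|^2\le(4\delta+1)\sqrt n. \tag{10}$$

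*Step 3: pass to the limit.* Since $M$ and the law of $\tilde T$ are fixed, (10) shows that the sequence $U_j$ is tight. Along a subsequence, $(U_j,\tilde T,g,w)$ converges in law, and the limiting codebook $U$ is independent of $(\tilde T,g,w)$. Continuity gives $\mathbb E\tilde e(U)\le\varepsilon$. The divergence bound and (10) persist by lower semicontinuity.

For an extra coordinate $i$, the second moment of $(\tilde Tu^w)_i$ is at least $\mathbb E[\zeta^2(u_i^w)^2]$. Since $\zeta$ is independent of $U$ and $\mathbb E\zeta^2=\infty$, (10) forces $u^w_i=0$ almost surely. Thus $\tilde Tu^w=Tu^w$, and (9) completes the proof. ∎

### C. The Maximum Payload

**Theorem 1.** *In the model of Section III, under either (1) or (2), for all clique sizes, $k\ge1$, $\delta>0$ and $0<\varepsilon<1$,*
$$\sqrt\delta\,\Phi-\frac{C_\delta(1+\sqrt\Phi)}{\varepsilon}\ \le\ R\ \le\ \frac{\sqrt\delta\,\Phi+16\delta+\ln2}{1-\varepsilon}. \tag{11}$$
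*In particular, for fixed $\delta$, $\ R=(1+o(1))\sqrt\delta\,\Phi$ whenever $\varepsilon\to0$ and $\varepsilon\sqrt\Phi\to\infty$.*

*Proof of the upper bound.* Take $U$ from Lemma 4, and write $u=u^w$. Fano's inequality and Lemma 1(2) give
$$(1-\varepsilon')\ln M-\ln2\le I(w;u+z\mid U)\le\tfrac12\sum_iJ_i\,\mathbb Eu_i^2,$$
where the sum runs over all cliques.

Apply Lemma 3 with $a=Tu$ and the block diagonal matrix $G$ from Lemma 2. We have $G(I+tG)^{-1}\succeq G-tG^2$, and $u$ is independent of $T$. For $0<t<1/4$, Lemma 2 therefore gives
$$(1-4t)\sum_iJ_i\,\mathbb Eu_i^2\le\frac{2\delta}t+\frac{t\Phi^2}2 .$$
Substituting $t=x/(1+4x)$ with $x>0$ yields
$$\tfrac12\sum_iJ_i\,\mathbb Eu_i^2\le8\delta+\frac\delta x+x\Big(16\delta+\frac{\Phi^2}4\Big).$$
The minimum over $x$ is $8\delta+\sqrt{64\delta^2+\delta\Phi^2}\le16\delta+\sqrt\delta\,\Phi$. Finally, let $\varepsilon'\downarrow\varepsilon$. ∎

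## VI. Achievability

This section proves the lower bound in (11). It is trivial for $\Phi<14\sqrt\delta$ once $C_\delta\ge14\delta$. Otherwise, set
$$\lambda=\frac{2\sqrt\delta}{\Phi+2\sqrt\delta}\le\frac18,\qquad p=\lambda p^*,\qquad v=v(p),\qquad I_0=\tfrac12\langle J,p\rangle=\frac{\lambda\Phi^2}2 .$$
By Lemma 2, with sums over all cliques,
$$\sqrt\delta\,\Phi-2\delta\le I_0\le\sqrt\delta\,\Phi,\qquad v_j\le\lambda,\qquad \sum_jv_j^2\le\lambda^2\Phi^2\le4\delta. \tag{12}$$

Use a triangular code whose key is a random codebook with independent entries. In the public case, $u_i\sim\mathcal N(0,p_i)$. In the secret case, $u_i=\pm\sqrt{p_i}$ with equal probabilities. The receiver uses maximum likelihood decoding on (3).

### A. Undetectability

We verify the security constraint, together with the auxiliary bound
$$\mathcal D(P_y\|P_z)\le C\delta. \tag{13}$$

*Public case.* Given $Z$, the vector (4) is $\mathcal N(0,I+\lambda G)$. The divergence in (2) is therefore
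$$\tfrac12\mathbb E\operatorname{tr}\big(\lambda G-\ln(I+\lambda G)\big)\le\lambda^2\Phi^2/4\le\delta.$$
Since $y$ is a function of $(X,\mathbf s)$, (13) follows by data processing.

*Secret case.* Given $u$, the coordinates $(Tu)_j$ are independent, and the law of the $j$th depends on $u$ at most through the sign of $u_j$. Hence they are also independent unconditionally, and each is symmetric.

We have $\mathbb ET_{jj}^{2l}=\nu_j(\nu_j+2)\cdots(\nu_j+2l-2)\le\nu_j^l(2l-1)!!$. The binomial theorem then gives
$$\mathbb E\big[(Tu)_j^{2l}\,\big|\,u\big]\le(2l-1)!!\,v_j^l. \tag{14}$$
Let $\xi,\xi'$ be independent copies of $(Tu)_j$. The $\chi^2$ divergence of $g_j+\xi$ from $g_j$ is
$$\mathbb Ee^{\xi\xi'}-1=\sum_{l\ge1}\frac{(\mathbb E\xi^{2l})^2}{(2l)!}\le(1-v_j^2)^{-1/2}-1\le\frac{v_j^2}{2(1-v_j^2)}.$$
The likelihood ratio at $s$ is $\mathbb E[e^{-\xi^2/2}\cosh(\xi s)]\ge e^{-v_j/2}$. Taylor's theorem gives $x\ln x-x+1\le(x-1)^2/(2\min(1,x))$. Thus the divergence in (1) is at most
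$$\sum_j\frac{e^{v_j/2}v_j^2}{4(1-v_j^2)}\le\frac{(1+\lambda)^2\lambda^2\Phi^2}4\le\delta.$$

For (13), note that $y$ is a function of $(T_0,g_0+T_0u)$. With $u'$ an independent copy of $u$, the inequality $\mathcal D\le\ln(1+\chi^2)$ gives
$$\mathcal D(P_y\|P_z)\le\ln\mathbb E\exp\langle T_0u,T_0u'\rangle.$$
Condition on $u,u'$. The products $Y_j=(Tu)_j(Tu')_j$ are then independent. By (14) and the Cauchy–Schwarz inequality, $\mathbb Ee^{|Y_j|/(4v_j)}\le\sqrt2$ when $v_j>0$. Since $v_j\le1/8$,
$$\mathbb Ee^{Y_j}\le1+\mathbb EY_j+\tfrac12\mathbb E\big[Y_j^2e^{|Y_j|}\big]\le\exp(\mathbb EY_j+Cv_j^2).$$
In each clique, these conditional means sum to $\sum_i(\nu_i+r-i)u_iu_i'$, and $(\nu_i+r-i)p_i\le2v_i$. Averaging over the signs contributes a factor of at most $\exp(2\sum v_i^2)$. Now (12) gives (13).

### B. Concentration of the Decoding Statistic

Let $\iota(u,y)=\Psi(y)-\Psi(y-u)$. We show that, for the transmitted word,
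$$\mathbb E|\iota(u,u+z)-I_0|\le C_\delta(1+\sqrt\Phi). \tag{15}$$
The third derivative of $\ln(1+|y|^2)$ along any unit vector is bounded by an absolute constant. Hence
$$\iota(u,u+z)=\langle u,\nabla\Psi(z)\rangle+\tfrac12u^\top\nabla^2\Psi(z)u+\Delta,\qquad|\Delta|\le C\sum_ja_jS_j(u)^{3/2}.$$
By Lemma 1, the linear term has mean zero and variance $2I_0$, and the quadratic term has mean $I_0$.

Within one clique, put $\bar p_j=\sum_{i\le j}p_i\le v_j$ and $\sigma=\sum_ja_j\bar p_j$. Since $\sum_{j\ge i}a_j\le\nu_i$,
$$\sigma\le\sum_i\nu_ip_i,\qquad\sigma^2\le k\sum_jv_j^2.$$
The quadratic term of this clique is $A_1-A_2$, where
$$A_1=\sum_ja_jB_jS_j(u),\qquad A_2=2\sum_ja_jB_j^2\Big(\sum_{i\le j}z_iu_i\Big)^2.$$
Both input laws satisfy $\mathbb Eu_i^4\le3p_i^2$. Conditioning on $z$, and using Minkowski's inequality with Lemma 1(4), gives
$$\operatorname{Var}A_1\le2\sum_i(\nu_ip_i)^2+\frac{\sigma^2}k,\qquad(\mathbb EA_2^2)^{1/2}\le\frac{6\sigma}k.$$
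The cliques are independent, so the whole quadratic term has variance at most $C\sum v_j^2\le C\delta$.

Finally, $\mathbb ES_j(u)^{3/2}\le C\bar p_j^{3/2}\le C\sqrt\lambda\,\bar p_j$. Summing over the cliques and using Lemma 2(3),
$$\mathbb E|\Delta|\le C\lambda^{3/2}\Phi^2\le C_\delta\sqrt\Phi .$$
This proves (15).

### C. Decoding Error

Let $\Lambda=dP_y/dP_z$. A wrong word $u'$ is independent of $y$, so $\mathbb E[e^{\iota(u',y)}\mid y]=\Lambda(y)$. For $\tau>0$, Markov's inequality and the union bound show that the error probability is at most
$$\Pr\{\iota(u,y)\le I_0-\tau\}+\Pr\{\ln\Lambda(y)>\tau\}+(M-1)e^{-I_0+2\tau}.$$
By (13), $\mathbb E(\ln\Lambda(y))_+\le C\delta+1$. With $M=\lceil e^{I_0-3\tau}\rceil$, (15) bounds the total by $C_\delta(1+\sqrt\Phi)/\tau$. Choose $\tau$ to make this equal to $\varepsilon$.

None of these estimates depends on $\Sigma$. The code is therefore admissible, and (12) gives the lower bound in (11). ∎

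## VII. Relationship to the SRL

Suppose all cliques have size $b$, and define the *efficiency*
$$E=\kappa(k,b)/\sqrt b=\Phi/\sqrt n.$$
By Theorem 1, the first-order payload is $E\sqrt{n\delta}$. Thus $E$ is the fraction of the payload in [1] that survives learning.

**Corollary 1.** *The efficiencies satisfy the following.*

1. *$\frac1{11}\min(1,k/b)^\theta\le E\le\min(1,k/b)^\theta$, with $\theta=1$ in the secret case and $\theta=3/2$ in the public case.*
2. *For $b=n$ and fixed $\varepsilon,\delta$, $\ R\to\infty$ if and only if $k/n^{1/2}\to\infty$ in the secret case, or $k/n^{2/3}\to\infty$ in the public case.*
3. *For $b=1$,*
$$E_{\rm sec}=\frac{k+1}{k+3},\qquad E_{\rm pub}=\frac{k+1}{k+3}\sqrt{\frac k{k+2}}.$$
4. *If $k/b\to\infty$, both efficiencies tend to $1$. If $k\to\infty$ and $k/b\to0$, then*
$$E_{\rm sec}\sim\frac kb,\qquad E_{\rm pub}\sim\frac1{\sqrt5}\Big(\frac kb\Big)^{3/2}.$$

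*Proof.* Part 1 is Lemma 2(3), and part 2 follows from it and (11). For part 3, $J_1=k(k+1)/(k+3)$, $Q_{\rm sec}=k^2p^2$ and $Q_{\rm pub}=k(k+2)p^2$.

For $k/b\to\infty$, take $p=\mathbf 1$. Then $\langle J,\mathbf 1\rangle\sim kb$, and $Q_{\rm pub}(\mathbf 1)\sim k^2b$ by (18) in Appendix B. Since $E_{\rm pub}\le E_{\rm sec}\le1$, both tend to $1$.

Now let $k\to\infty$ and $k/b\to0$. Uniformly in $p$, $Q_{\rm pub}(p)\sim b^2|p|^2$. Hence $\kappa_{\rm pub}\sim|J|/b$, and $|J|^2\sim k^3/5$ by Lemma 1(3).

For the secret case, let $p$ be the indicator of the first $h=\lceil k\sqrt{k/b}\,\rceil$ coordinates. Then $\langle J,p\rangle\sim hk$ and $Q_{\rm sec}(p)=hk^2+(b-h)h^2\sim bh^2$. This matches the upper bound in part 1. ∎

The secret case can also be solved between these extremes. Let $t_*\approx0.2628$ be the root of $8+6\ln t+t^3=0$. In terms of the WrightOmega function $W$, $\ t_*^3=2W(-4-\ln2)$. Put $\gamma_*=1-t_*\approx0.7372$.

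For $\gamma>0$, define $t$ and $V(y)=\frac23y+\alpha y^{-2}$ as follows.

- If $\gamma\le\gamma_*$, take $t=1-\gamma$ and $\alpha=t^3/3$.
- If $\gamma>\gamma_*$, take any $t\in(t_*,1)$ satisfying
$$\alpha=-\frac{2t^3(1+\ln t)}{2+t^3},\qquad\gamma=1-2t+\frac{t^2}{V(t)}. \tag{16}$$

**Theorem 2.** *For $\gamma>\gamma_*$, (16) has a solution. If $k,b\to\infty$ with $b/k\to\gamma\in(0,\infty)$, then*
$$E_{\rm sec}^2\to\frac1\gamma\left[\int_t^1V(y)^2\,dy+(\gamma-1+t)V(t)^2\right]. \tag{17}$$
*For $\gamma\le\gamma_*$, the limit equals $(4-3x-x^2-4x\ln x)/(27\gamma)$, where $x=(1-\gamma)^3$.*

The proof is in Appendix C.

## VIII. Bound Interpretation

The natural way to use [1] without knowing $\Sigma$ is to substitute the sample covariance in each clique. Since $XX^\top=FF^\top$ within a clique, this corresponds to equal variances $p_i$ in (6). By Lemma 1(3) and (18), that choice gives the limiting secret efficiency
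$$\frac{1-(1-\gamma)_+^3}{3\gamma}.$$
The table compares it with the optimum.

| $\gamma=b/k$ | Equal variances | Optimum |
|---|---|---|
| $0.1$ | $0.903$ | $0.903$ |
| $0.5$ | $0.583$ | $0.587$ |
| $1$ | $0.333$ | $0.377$ |
| $16$ | $0.021$ | $0.046$ |
| $\to\infty$ | $\sim1/(3\gamma)$ | $\sim1/\gamma$ |

The substitution is nearly optimal when training covers are plentiful, and loses a factor of three in (6) when they are scarce. The reason is that coordinate $i$ of (3) is decoded after regression on its $i-1$ predecessors. Late coordinates therefore carry little information, but they are still visible to the warden.

For $\gamma\le\gamma_*$, the asymptotically optimal allocation in Appendix C is spread over the whole range of coordinates. For $\gamma>\gamma_*$, it leaves the late coordinates unused.

## IX. Discussion

It is argued in [1] that larger cliques reduce the payload. For a known nonsingular covariance, the payload depends only on the number of real coordinates [5]. Corollary 1 shows that a clique penalty does arise when the covariance is learned, and that it is governed by $k/b$.

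The converse in Theorem 1 ranges over all of $\mathcal S$, including very ill-conditioned matrices. Prior restrictions on $\Sigma$ can raise the payload. However, the threshold $k\asymp\sqrt n$ already appears at a polynomial condition number.

**Proposition 1.** *For $0<\varepsilon<1$ and $\delta>0$, there is a constant $A=A(\varepsilon,\delta)$ with the following property. Suppose a code for a single clique satisfies (1) and has error at most $\varepsilon$ for every $\Sigma$ with condition number at most $An^2$. Then $\ln M\le A(1+k/\sqrt n)$.*

The proof is in Appendix D. Quantized covers, overlapping cliques, unknown means and limited keys are not treated here.

## X. Conclusion

The first-order payload of additive steganography was determined for Gaussian covers with known independent cliques and a learned, otherwise arbitrary covariance. First, the converse for all codes was reduced to triangular codes, even when the sample covariance is singular. Second, the SRL constant was identified as the value of a quadratic program. Third, for an unstructured covariance, the number of training covers needed for a growing payload was shown to have threshold $n^{1/2}$ when they are secret and $n^{2/3}$ when they are public.

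## Appendix A: Proof of Lemma 1

Forward substitution gives $z_i=(g_i-\sum_{j<i}T_{ij}z_j)/T_{ii}$. Given $z_1,\dots,z_{i-1}$, the variable $z_i/\sqrt{1+S_{i-1}}$ is a standard Gaussian divided by an independent $\chi_{\nu_i}$ variable. The density of $z$ is therefore proportional to
$$\prod_i(1+S_{i-1})^{\nu_i/2}(1+S_i)^{-(\nu_i+1)/2}=e^{-\Psi}.$$
Moreover, the ratios $\beta_i=(1+S_{i-1})/(1+S_i)$ are independent $\mathrm{Beta}(\nu_i/2,1/2)$ variables. For $i\le j$,
$$B_j=\beta_1\cdots\beta_j,\qquad z_i^2B_j^2=B_{i-1}\,\beta_i(1-\beta_i)\,\beta_{i+1}^2\cdots\beta_j^2.$$
The Beta moments telescope, giving
$$\mathbb EB_j=\frac{\nu_j}{k+1},\qquad\mathbb EB_j^2=\frac{\nu_j(\nu_j+2)}{(k+1)(k+3)},\qquad\mathbb Ez_i^2B_j^2=\frac{\nu_j(\nu_j+2)}{(k+1)(\nu_i+2)(\nu_i+3)}.$$

*Part 1.* The first two derivatives of $\Psi$ are bounded, so integration by parts shows that the two matrices agree. They are diagonal by sign symmetry. Now
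$$\partial_i^2\Psi(z)=\sum_{j\ge i}a_j(2B_j-4z_i^2B_j^2).$$
Formula (5) follows from the moments above and the identities
$$2\sum_{j\ge i}a_j\nu_j=\nu_i(\nu_i+1),\qquad6\sum_{j\ge i}a_j\nu_j(\nu_j+2)=\nu_i(\nu_i+1)(2\nu_i+7)+q(q+1)(q+2).$$

*Part 2.* Each factor $(1+S_j)^{-a_j}$ is a positive mixture of functions $e^{-sS_j}$, $s>0$. Thus $z$ is a mixture of centered Gaussian vectors, and its characteristic function $\phi$ is nonnegative.

Next, $\ln(1+x)=\int_0^\infty(1-e^{-sx})e^{-s}s^{-1}ds$, and $e^{-sS_j(y)}$ is a Gaussian characteristic function. Hence
$$\Psi(y)=\int(1-\cos\langle\xi,y\rangle)\,\mu(d\xi)$$
for a positive measure $\mu$ with $\int|\xi|^2d\mu<\infty$. By the symmetry of $z$,
$$\mathcal D(P_{u+z}\|P_z)=\mathbb E[\Psi(z+u)-\Psi(z)]=\int\phi(\xi)(1-\cos\langle\xi,u\rangle)\,d\mu.$$
Since $\phi\ge0$, this is at most $\frac12\int\phi(\xi)\langle\xi,u\rangle^2d\mu=\frac12u^\top\mathbb E\nabla^2\Psi(z)\,u$.

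*Part 3.* Since $q\le\nu_i-1$, the term subtracted inside the brackets in (5) lies between $0$ and $2\nu_i(\nu_i+1)/(\nu_i+3)$. All the bounds follow, using $1\le\nu_i\le k$.

*Part 4.* The moments above give $\operatorname{Var}B_j=2j\nu_j/((k+1)^2(k+3))\le1/k$. Also $z_i^2B_j^2\le B_{i-1}(1-\beta_i)$, whose second moment is $3/((k+1)(k+3))$. ∎

## Appendix B: Proof of Lemma 2

*Part 1.* The maximizer exists because $Q(p)\ge|p|^2$ for $p\ge0$. Optimizing its scale gives $\langle J,p^*\rangle=Q(p^*)=\kappa^2$, and $Q(p^*)=\mathbb E\operatorname{tr}G^2$ by definition. Write $p=p^*$. The optimality conditions are
$$\mathbb E\,T_i^\top GT_i=\tfrac12\partial_iQ(p)\ge J_i,\qquad\text{with equality if }p_i>0.$$

Suppose $p_i>0$. In the secret case, $\nu_iv_i\le J_i\le\nu_i$. In the public case,
$$d_i\Big[(d_i+2)p_i+\sum_{j<i}p_j\Big]\le J_i\le d_i.$$
So $v_i\le1$ in both cases, and $(d_i+2)p_i\le1$ in the public case. If $p_j=0$, then either $v_j=0$, or $v_j\le v_i$ for the last $i<j$ with $p_i>0$.

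*Part 2.* Changing the signs of row $i$ and column $i$ together preserves the law of $T$. Hence $\mathbb E\,T^\top GT$ and $\mathbb E\,T^\top G^2T$ are diagonal. The first inequality is then the optimality condition. In the secret case, the second follows from $G\preceq I$.

In the public case, write $G=p_iT_iT_i^\top+G'$, where $G'$ is independent of $T_i$. The matrices $D_j=\mathbb E\,T_jT_j^\top$ are diagonal, and $\mathbb E[|T_j|^2T_jT_j^\top]=(d_j+2)D_j$. The columns of $T$ are independent, so part 1 gives
$$\mathbb EG'^2\preceq\sum_{j\ne i}p_j^2(d_j+2)D_j+(\mathbb EG')^2\preceq2\,\mathbb EG'.$$
Also $p_i\mathbb E|T_i|^6=p_i(d_i+4)\mathbb E|T_i|^4\le2\,\mathbb E|T_i|^4$. Therefore
$$\mathbb E|GT_i|^2\le2p_i^2\,\mathbb E|T_i|^6+2\,\mathbb E|G'T_i|^2\le4\,\mathbb E\,T_i^\top GT_i.$$

*Part 3.* We have $J_i\le\nu_i\le(r/b)d_i$. For any $p\ge0$, the Cauchy–Schwarz inequality gives
$$\sum_id_ip_i=\sum_jv_j\le\sqrt{bQ_{\rm sec}(p)},\qquad\sum_id_ip_i\le\sqrt{rQ_{\rm pub}(p)}.$$
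Thus $\langle J,p\rangle\le\sum_i\nu_ip_i\le\bar\kappa\sqrt{Q(p)}$, and $\kappa\le\bar\kappa$.

For $p=\mathbf 1$, the matrix $T\operatorname{diag}(p)T^\top$ is the Wishart matrix $ZZ^\top$. Hence
$$Q_{\rm sec}(\mathbf 1)=k^2b,\qquad Q_{\rm pub}(\mathbf 1)=kb(k+b+1)\le3k^2b^2/r. \tag{18}$$
The mean of $\nu(\nu+1)$ over the $r$ largest $\nu\in\{1,\dots,k\}$ is at least its overall mean $(k+1)(k+2)/3$. By Lemma 1(3), $\langle J,\mathbf 1\rangle\ge rk/6$. So $\kappa\ge\bar\kappa/(6\sqrt3)\ge\bar\kappa/11$. Finally, $\sum_i\nu_ip_i^*\le\bar\kappa\kappa\le11\kappa^2$. ∎

## Appendix C: Proof of Theorem 2

We construct an allocation and a matching dual bound in the variable $y=\nu_i/k$.

*The allocation.* On $[t,1]$, put
$$\pi(y)=\tfrac23(1+\ln y)+\frac{2\alpha}{3y^3}+\frac\alpha3.$$
Differentiation, together with the value at $y=1$, verifies
$$V(y)=y\pi(y)+\int_y^1\pi. \tag{19}$$
For either choice of $\alpha$, the condition $t\ge t_*$ gives $3\alpha\le t^3$. Hence $\pi$ is strictly increasing. Its value at $t$ is $(8+6\ln t+t^3)/9\ge0$ for the first choice, and $0$ for the second. So $\pi\ge0$ and $V\ge0$.

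For the second choice, $V(t)=\int_t^1\pi$ is positive and tends to $0$ as $t\to1$. The expression for $\gamma$ in (16) is continuous in $t$, equals $\gamma_*$ at $t_*$, and tends to infinity as $t\to1$. Thus (16) has a solution. Also $V(t)\le t$, so $1-\gamma\le t$.

Extend the functions by $\pi(y)=0$ and $V(y)=V(t)$ for $y<t$. Then (19) holds on all of $[1-\gamma,1]$.

*The dual bound.* Define
$$\Gamma(y)=yV(y)+\int_{1-\gamma}^yV.$$
In both cases, $\Gamma(t)=(2t+\gamma-1)V(t)=t^2$. On $[t,1]$, $\Gamma'=2V+yV'=2y$. So $\Gamma(y)=y^2$ there.

When $\gamma>\gamma_*$, the function $\Gamma$ is affine on $[(1-\gamma)_+,t]$. At the left endpoint, $\Gamma(y)\ge y^2$. This is clear for $\gamma\ge1$, and otherwise follows from
$$V(t)-(1-\gamma)=(V(t)-t)^2/V(t)\ge0.$$
By convexity of $y^2$, $\ \Gamma(y)\ge y^2$ throughout $[(1-\gamma)_+,1]$. Fubini's theorem and (19) give
$$\int_t^1y^2\pi(y)\,dy=\int_t^1\Gamma\pi=\int_{1-\gamma}^1V^2=:\mathcal V.$$

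*Discretization.* Put $y_j=(k-j+1)/k$ and $p_i=\pi(y_i)/k$. By Lemma 1(3) and Riemann sums, both $\langle J,p\rangle/k$ and $Q_{\rm sec}(p)/k$ tend to $\mathcal V$. Thus $\liminf\kappa^2/k\ge\mathcal V$.

Conversely, fix $\eta>0$ and put $\omega_j=V(y_j)+\eta$ for $j\le b$. For large $k$ and all $i\le r$,
$$\nu_i\omega_i+\sum_{j>i}\omega_j\ge J_i. \tag{20}$$
Indeed, if $\nu_i+1\le\eta(k+1)$, then $J_i\le\eta\nu_i$. Otherwise, the left side is at least $k\Gamma(y_i)+\eta^2k-o(k)$, uniformly in $i$, while $J_i\le ky_i^2+2$.

Multiply (20) by arbitrary $p_i\ge0$ and sum. This gives
$$\langle J,p\rangle\le\langle\omega,v(p)\rangle\le|\omega|\sqrt{Q_{\rm sec}(p)}.$$
Letting $k\to\infty$ and then $\eta\to0$ yields $\limsup\kappa^2/k\le\mathcal V$, which proves (17). The expression for $\gamma\le\gamma_*$ follows by integration. ∎

## Appendix D: Proof of Proposition 1

Put $\eta=(1-\varepsilon)/10$. Draw $\Sigma^{-1}=YY^\top$, where $Y$ is an $n\times n$ standard Gaussian matrix. The condition number of $Y$, divided by $n$, converges in law [18]. So for $A$ large enough and all $n$, the code meets its requirements at this $\Sigma$ with probability at least $1-\eta$.

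Let $a=(4\delta+1)/\eta$. Lemma 3 and Markov's inequality give
$$\Pr\{\mathbf m^\top\Sigma^{-1}\mathbf m>a\sqrt n\}\le2\eta.$$

Given $(X,K,w)$, the matrix $\Sigma^{-1}$ is Wishart with $n+k$ degrees of freedom and scale $(I+XX^\top)^{-1}$. Put $u=(I+XX^\top)^{-1/2}\mathbf m$. Then $\mathbf m^\top\Sigma^{-1}\mathbf m$ is conditionally distributed as $|u|^2\chi^2_{n+k}$. The median of $\chi^2_{n+k}$ exceeds $n/3$, so
$$\Pr\{|u|^2>3a/\sqrt n\}\le4\eta.$$
Replace all such words by zero. The error probability, averaged over $\Sigma$, is now at most $\varepsilon+5\eta=(1+\varepsilon)/2$.

Given $(X,K,w)$, the noise $z=(I+XX^\top)^{-1/2}\mathbf c$ has density proportional to $(1+|z|^2)^{-(n+k+1)/2}$. The proof of Lemma 1(2) applies to this density, and the expected Hessian is at most
$$(n+k+1)\,\mathbb E(1+|z|^2)^{-1}I=(k+1)I.$$
Fano's inequality therefore gives
$$\frac{1-\varepsilon}2\ln M\le\ln2+\frac{3a(k+1)}{2\sqrt n}.$$
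Enlarging $A$ completes the proof. ∎
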